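\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\ud}{\underline{\delta}}
\newcommand{\PP}{\mathcal P}
\newcommand{\NN}{\mathcal N}
\newcommand{\YY}{\mathcal Y}

\title{The thickness of the cement: exact accuracy and convergence factor\\
of Robin interface conditions on non-conforming grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the mismatch between the grids affects the Robin cement of
Japhet, Maday and Nataf. The setting is $Id-\Delta$ in 2D, with cross points,
quasi-uniform meshes of size $h$, elements of any degree $M$, and a Robin
parameter $1\le\alpha\le c_0/h$ with $c_0$ small. From the gaps between the
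nodes of the two grids we compute a length $\delta$. The worst-case $H^1$ error
for solutions in $H^{1+s}$, $s\ge1$, has the exact order
$h^{\min(s,M)}+\delta^s$. If the mismatch is evenly spread along the interfaces,
the convergence factor $\rho$ of the Schwarz algorithm satisfies
$1-\rho\asymp\min(\alpha\delta,1/\alpha)$. Non-conforming grids can therefore be
both less accurate and faster than conforming ones, by powers of $h$ that depend
on the arithmetic of the grids. For $P_1$ elements, the optimized value of
$1-\rho$ is of order $h^{1/2}$ on commensurate grids, $h^{5/11}$ on Fibonacci
grids and $h^{4/9}$ on staggered grids.
\end{abstract}

\section{Introduction}

The aim of this paper is to find out what the mismatch between two grids does to
a Schwarz algorithm with Robin interface conditions, and to its limit. We study
the cement of Gander, Japhet, Maday and Nataf \cite{GJMN,JMN07}, later named
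NICEM \cite{JMN13,JMN14}.

At the continuous level, the algorithm of Lions \cite{Lions} solves the equation
in non-overlapping subdomains $\Omega^k$, with the conditions
\[
\frac{\partial u_k^{n+1}}{\partial\mathbf n_k}+\alpha u_k^{n+1}
=-\frac{\partial u_\ell^{n}}{\partial\mathbf n_\ell}+\alpha u_\ell^{n}
\quad\text{on }\partial\Omega^k\cap\partial\Omega^\ell .
\]
On conforming grids, the limit does not depend on $\alpha$. The best parameter
is of order $h^{-1/2}$, and the convergence factor is then $1-O(h^{1/2})$; see
\cite{Gander} for the Fourier analysis, \cite{QX,Lui} for general geometries and
\cite{GK} for cross points. Changing the discretization of the Robin term, for
instance by lumping, is known to affect this factor \cite{GS}.

On non-conforming grids, Robin couplings were proposed for mixed elements in
\cite{AY} and for finite volumes in \cite{AJMN}. The finite element cement tests
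each Robin condition against the mortar multipliers \cite{BMP} of the receiving
side. Its limit does depend on $\alpha$. In \cite{JMN07,JMN13,JMN14} the
algorithm is shown to converge for small $\alpha h$, without a rate. For
solutions in $H^{1+s}$ and degrees $s\le M\le13$, the error is bounded there by
\begin{equation}\label{old}
C\,h^{s}\,(\alpha h)^{-1}.
\end{equation}
This is optimal when $\alpha$ is of order $1/h$, but gives no convergence for
$s=1$ and fixed $\alpha$. Better bounds are given for smoother normal
derivatives. In the computations of \cite{JMN07}, $\alpha$ is a constant or is
taken from the conforming formula, so that it is of order $h^{-1/2}$.

We ask whether the conforming formula is still the right one, and whether the
loss in \eqref{old} is real. Both answers come from one length $\delta$, which
we call the thickness of the cement. It is given explicitly by $\alpha$ and by
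the positions of the interface nodes, and it lies between $ch$ and
$2h(\alpha h)^{-1/(2M+3)}$. We work in 2D, with quasi-uniform meshes, any degree
$M$, and $1\le\alpha\le c_0/h$. The results are as follows.

\begin{enumerate}
\item For all such grids, the worst-case error has the exact order
$h^{\min(s,M)}+\delta^s$ (Theorem~\ref{th:error}). For $s\le M$, the factor
$(\alpha h)^{-1}$ in \eqref{old} is thus replaced by $(\alpha h)^{-s/(2M+3)}$,
which is attained on some grids. The restriction $M\le 13$ is not needed.
\item The convergence factor $\rho$ is bounded from both sides
(Theorem~\ref{th:rate}). When $\delta$ is comparable to a companion length
$\ud$, which is our meaning of an evenly spread mismatch,
$1-\rho$ has the exact order $\min(\alpha\delta,1/\alpha)$. This is the
behaviour of a conforming grid of size $\delta$.
\item For two uniform grids, $\delta$ is determined by the rational
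approximations of the ratio of their steps (Proposition~\ref{pr:unif}). The best
parameter, and the order of convergence, depend on this ratio
(Theorem~\ref{th:fam}).
\end{enumerate}

A formal computation shows the mechanism. Take two uniform $P_1$ grids on a
line, shifted by $h/2$. The $L^2$ projection from one to the other multiplies
the mode of frequency $\xi$ by
\[
\frac{23\cos(\xi h/2)+\cos(3\xi h/2)}{16+8\cos(\xi h)}
=1-\frac{(\xi h)^4}{384}+\dots
\]
For $\xi\gg\alpha$, the Robin solve multiplies its modulus by about
$1-2\alpha/\xi$. The two dampings balance when $1/\xi$ is of order
$h(\alpha h)^{-1/5}$. Finer scales are removed by the projections, so they do
not slow the algorithm down, but they do not cross the interface either.

The proofs use neither Fourier analysis nor periodicity. The energy argument of
Lions, in the discrete form given in \cite{JMN07}, is our starting point for the
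algorithm. The comparison of the two trace spaces relies on the truncated powers
of spline theory, and the definition of $\delta$ resembles that of Otelbaev's
function in spectral theory.

\section{The method, the iterative solver and the thickness}

Let $\Omega\subset\mathbb R^2$ be a convex polygon. Given $f\in L^2(\Omega)$, let
$u\in H^2(\Omega)\cap H^1_0(\Omega)$ solve $(Id-\Delta)u=f$. The domain is split
into $K\ge2$ convex polygons $\Omega^k$. The closures of two of them are
disjoint, or meet in a common vertex, or meet in a common edge
$\Gamma^{k,\ell}=\Gamma^{\ell,k}$. The exact flux on $\Gamma^{k,\ell}$ is
$p_{k,\ell}=\partial u/\partial\mathbf n_k$.

\subsection{Discrete problem}

Each $\Omega^k$ has its own shape regular triangulation, whose edges have
lengths in $[\tau h,h]$. Let $\PP_M$ be the polynomials of degree at most $M$,
where $M\ge1$. The space $X_h^k$ consists of the continuous piecewise $\PP_M$
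functions on $\Omega^k$ that vanish on $\partial\Omega$. The space
$\YY_h^{k,\ell}$ consists of the continuous piecewise $\PP_M$ functions on the
grid that $\Omega^k$ induces on $\Gamma^{k,\ell}$. Its subspace
$\tilde W_h^{k,\ell}$ is defined by requiring degree at most $M-1$ on the two
end cells, and $\pi_{k,\ell}$ is the $L^2$ projection onto $\tilde W_h^{k,\ell}$.
We set
\[
X_h=\prod_kX_h^k,\qquad W_h=\prod_{(k,\ell)}\tilde W_h^{k,\ell},\qquad
a(v,v')=\sum_k\int_{\Omega^k}(\nabla v_k\cdot\nabla v_k'+v_kv_k'),\qquad
\|v\|_*^2=a(v,v).
\]

For families $q=(q_{k,\ell})$ of functions on the interfaces, $(\cdot,\cdot)$ and
$\|\cdot\|$ are the $L^2$ product and norm, summed over the components, and
$\pi q=(\pi_{k,\ell}q_{k,\ell})$. In these expressions $v\in X_h$ stands for its
traces $v_{k,\ell}=v_k|_{\Gamma^{k,\ell}}$. On each interface, with $k<\ell$, put
$q^\pm=q_{k,\ell}\pm q_{\ell,k}$. Then
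\begin{equation}\label{pm}
2(q,v)=(q^+,v^+)+(q^-,v^-),
\end{equation}
and the exact solution has $u^-=0$ and $p^+=0$. The norms of $H^{1/2}$ and
$H^{1/2}_{00}$, taken interface by interface, are $\|\cdot\|_{1/2}$ and
$\|\cdot\|_{00}$. Their dual norms are $\|\cdot\|_{-1/2}$ and
$\|\cdot\|_{-1/2,*}$.

The cement of \cite{JMN07} reads: find $(u_h,p_h)\in X_h\times W_h$ such that
\begin{align}
a(u_h,v)-(p_h,v)&=\int_\Omega fv&&\forall v\in X_h,\label{pb1}\\
(p_h^+,\psi^+)+\alpha(u_h^-,\psi^-)&=0&&\forall\psi\in W_h.\label{pb2}
\end{align}
Equation \eqref{pb2} collects the two Robin conditions
$\pi_{k,\ell}(p_h^++\alpha u_h^-)=0$ and $\pi_{\ell,k}(p_h^+-\alpha u_h^-)=0$.
The pair $(u,p)$ also satisfies \eqref{pb1}.

Throughout the paper we assume that
\begin{equation}\label{H}
\alpha\ge1,\qquad \alpha h\le c_0,
\end{equation}
where $c_0>0$ is small enough. The number $c_0$ and the constants $c,C$ depend
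on the decomposition, on $M$, on the shape regularity and on $\tau$. The
constants may also depend on Sobolev indices. None of them depends on $h$, on
$\alpha$ or on the relative position of the grids. We write $A\asymp B$ for
$cB\le A\le CB$.

We use the standard estimates \cite{BMP}
\begin{equation}\label{approx}
\|\phi-\pi\phi\|\le Ch^t\|\phi\|_{H^t}\quad(0\le t\le1),\qquad
\|\phi-\pi\phi\|_{-1/2}\le Ch^{1/2}\|\phi-\pi\phi\| .
\end{equation}
If $\phi$ has zero mean on each interval of a partition into intervals of length
at most $L$, the fractional Poincar\'e inequality and its dual form give
\begin{equation}\label{poinc}
\|\phi\|\le CL^{1/2}\|\phi\|_{1/2},\qquad \|\phi\|_{-1/2}\le CL^{1/2}\|\phi\|.
\end{equation}
We also need the inf-sup condition for mortar multipliers, valid in 2D for every
$M$; see \cite{BB} and \cite[Lemma 2]{JMN07}:
\begin{equation}\label{infsup}
\|q\|_{-1/2,*}\le C\sup_{0\ne v\in X_h}\frac{(q,v)}{\|v\|_*}\qquad\forall q\in W_h .
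\end{equation}

\subsection{Iterative solver}

The Schwarz algorithm computes $(u^{n+1},p^{n+1})\in X_h\times W_h$ from
\eqref{pb1} and
\[
p_{k,\ell}^{n+1}+\alpha\pi_{k,\ell}u_k^{n+1}
=\pi_{k,\ell}(-p_{\ell,k}^n+\alpha u_\ell^n).
\]
To describe its error, we attach to each $z\in W_h$ the pair
$(y,q)\in X_h\times W_h$ such that
\begin{equation}\label{attach}
a(y,v)=(q,v)\quad\forall v\in X_h,\qquad q+\alpha\pi y=z.
\end{equation}
This pair exists and is unique, because eliminating $q$ leaves a coercive problem
for $y$. The iteration operator $T:W_h\to W_h$ is
\[
(Tz)_{k,\ell}=\pi_{k,\ell}(-q_{\ell,k}+\alpha y_\ell).
\]
For $n\ge1$, the errors $z^n=p^n-p_h+\alpha\pi(u^n-u_h)$ satisfy $z^{n+1}=Tz^n$
and $2\alpha\|u^n-u_h\|_*^2\le\|z^n\|^2$. The convergence factor is the spectral
radius $\rho(T)$, and $\|T\|$ is the $L^2$ operator norm.

\subsection{Thickness of the cement}

Consider an interface $\Gamma=\Gamma^{k,\ell}$ with $k<\ell$, seen as an interval
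of $\mathbb R$. Let $\NN$ be the set of interior nodes (cell end points) of the
grid of side $k$. The \emph{gap} $g(x)\in[0,h/2]$ of $x\in\NN$ is its distance
to the nodes of side $\ell$. For an open interval $I\subset\Gamma$, put
\[
\mu(I)=\sum_{x\in\NN\cap I}\Big(\frac h{g(x)}\Big)^{\kappa}\in[0,\infty],
\qquad
\kappa=\begin{cases}2&\text{if }M=1,\\2M+1&\text{if }M\ge2.\end{cases}
\]
We call $I$ \emph{rigid} if
\begin{equation}\label{rigid}
\alpha h\,\big(|I|/h\big)^{2M+2}\,\mu(I)\le1 .
\end{equation}
Thus a long interval is rigid when the nodes of the two grids stay well apart in
it. An interval that contains a common node is never rigid. We define two
lengths:
\begin{itemize}
\item the \emph{thickness} $\delta$ is the largest length of a rigid interval, on
any interface;
\item $\ud$ is the largest $L$ such that every interface can be cut into rigid
intervals of length at least $L$.
\end{itemize}
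Both maxima are attained, since $\mu(I)$ is lower semicontinuous in the end
points of $I$. The cells of side $k$ are rigid, and $\mu(I)\ge|I|/h$ when
$|I|\ge2h$. Hence
\begin{equation}\label{range}
\tau h\le\ud\le\delta\le2h(\alpha h)^{-1/(2M+3)},\qquad
\delta\le\alpha\delta\le2c_0^{4/5}\le1 .
\end{equation}

\section{Numerical analysis}

\subsection{Well posedness}

The analysis in \cite{JMN07} compares $(u_h,p_h)$ with pairs that satisfy
\eqref{pb2} exactly. The following estimate allows other pairs, at the price of a
penalty on the flux mismatch.

\begin{lem}\label{lem:stab}
Problem \eqref{pb1}--\eqref{pb2} has a unique solution. Let $\tilde p\in W_h$, and
let $\tilde u\in X_h$ be such that $\tilde u^-$ vanishes at the ends of the
interfaces. Then
\[
\|u-u_h\|_*+\|p-p_h\|_{-1/2,*}+\alpha^{-1/2}\|p_h^+\|\le C\varepsilon,
\]
where
$\varepsilon=\|u-\tilde u\|_*+\|\tilde u^-\|_{00}+\|p-\tilde p\|_{-1/2}
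+\alpha^{-1/2}\|\tilde p^+\|$.
\end{lem}

\begin{proof}
Let $(u_h,p_h)$ be a solution. Put $e=u_h-\tilde u$, $\xi=p_h-\tilde p$ and
$Y^2=\|e\|_*^2+\alpha^{-1}\|p_h^+\|^2$. By \eqref{pb1} and \eqref{infsup},
\begin{equation}\label{s1}
|a(e,v)-(\xi,v)|\le C\varepsilon\|v\|_*\quad\forall v\in X_h,\qquad
\|\xi\|_{-1/2,*}\le C(Y+\varepsilon).
\end{equation}
Since $u^-=0$, we have $\|u_h^-\|_{1/2}\le C(Y+\varepsilon)$. The first Robin
condition and \eqref{approx} then give
\[
\alpha\|u_h^-\|\le\|p_h^+\|+C\alpha h^{1/2}\|u_h^-\|_{1/2}
\le C\alpha^{1/2}(Y+\varepsilon).
\]
Each of the functions $p_h^+\pm\alpha u_h^-$ is orthogonal to one of the two
multiplier spaces. We apply the second estimate in \eqref{approx} to both and
take the average:
\[
\|p_h^+\|_{-1/2}\le Ch^{1/2}\big(\|p_h^+\|+\alpha\|u_h^-\|\big)
\le C(\alpha h)^{1/2}(Y+\varepsilon).
\]
As $\xi^+=p_h^++(p-\tilde p)^+$, it follows that
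$\|\xi^+\|_{-1/2}\le C(\alpha h)^{1/2}Y+C\varepsilon$. By \eqref{pm}, and by
\eqref{pb2} with $\psi=\xi$,
\[
2(\xi,e)=(\xi^+,e^+)-\alpha^{-1}(p_h^+,p_h^+-\tilde p^+)-(\xi^-,\tilde u^-).
\]
Taking $v=e$ in \eqref{s1}, we obtain
\[
2\|e\|_*^2+\alpha^{-1}\|p_h^+\|^2\le C(\alpha h)^{1/2}Y^2+C\varepsilon(Y+\varepsilon).
\]
For small $c_0$ this gives $Y\le C\varepsilon$, and the estimate follows. When
$f=0$ we may take $\varepsilon=0$. So the square system
\eqref{pb1}--\eqref{pb2} is uniquely solvable.
\end{proof}

\subsection{Analysis of the best fit}

Lemma~\ref{lem:stab} leads us to study pairs of multipliers that nearly coincide.
Two one-dimensional lemmas describe them. The first says that such a pair is
close to a polynomial on each rigid interval. The second says that it can change
from one polynomial to another on any interval much longer than $\delta$. They
are proved in Appendices~\ref{app:A} and~\ref{app:B}. In this subsection
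$\Gamma=\Gamma^{k,\ell}$ with $k<\ell$, and $V_x=(x-\tau h,x+\tau h)$.

\begin{lem}\label{lem:rigid}
Let $I\subset\Gamma$ be rigid, with $|I|\ge\tau h$, and let $J\subset I$ be an
open interval. For all $w\in\YY_h^{k,\ell}$ and $w'\in\YY_h^{\ell,k}$,
\[
\min_{R\in\PP_M}\|w-R\|_{L^2(J)}^2\le\frac C{\alpha|I|}\Big(\frac{|J|}{|I|}\Big)^3
\sum_{x\in\NN\cap J}\|w-w'\|_{L^2(V_x)}^2 .
\]
\end{lem}

\begin{lem}\label{lem:switch}
There is a constant $C_1$ with the following property. Let $I\subset\Gamma$ be an
interval with $|I|\ge C_1\delta$, and let $R\in\PP_{M-1}$. There exist
$S_IR\in\tilde W_h^{k,\ell}$ and $S_I'R\in\tilde W_h^{\ell,k}$, both equal to $0$
on the left of $I$ and to $R$ on the right of $I$, such that
\[
\|S_IR\|_{L^\infty(I)}\le C\|R\|_{L^\infty(I)},\qquad
\|S_IR-S_I'R\|^2\le C\alpha\delta^2\|R\|_{L^\infty(I)}^2 .
\]
\end{lem}

We draw two consequences. Fix a partition of the interfaces into rigid intervals
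with lengths in $[\ud,\delta]$, and divide each interval into $n$ equal parts.
Let $\Pi_n$ be the $L^2$ projection onto the discontinuous piecewise $\PP_M$
functions on these parts. For $q\in W_h$ we set
\[
D(q)^2=\sum_{(k,\ell)}\|q_{k,\ell}-\pi_{\ell,k}q_{k,\ell}\|^2\le2\|q^+\|^2 ,
\]
where the sum is over all ordered pairs.

\begin{lem}\label{lem:inverse}
For all $q\in W_h$ and $n\ge1$,
\begin{align}
\|q-\Pi_nq\|^2&\le C\Big(1+\frac1{n^3\alpha\ud}\Big)D(q)^2,\label{inv1}\\
\|q\|^2&\le\frac C{\alpha\ud}\big(\alpha\|q\|_{-1/2,*}^2+D(q)^2\big).\label{inv2}
\end{align}
\end{lem}

\begin{lem}\label{lem:fit}
(i) Let $0<t\le M$, and let $p$ be a family with $p^+=0$ and components in $H^t$.
There is $\tilde p\in W_h$ such that
\[
\|p-\tilde p\|_{-1/2}+\alpha^{-1/2}\|\tilde p^+\|\le C\delta^{t+1/2}\|p\|_{H^t}.
\]
(ii) There is a subspace $Z\subset W_h$ of dimension at least $c/\delta$ such that
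\[
\|\psi\|_{-1/2}+\alpha^{-1/2}\|\psi^+\|\le C\delta^{1/2}\|\psi\|\qquad\forall\psi\in Z.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:inverse}]
Apply Lemma~\ref{lem:rigid} on each part $J$, first with
$(w,w')=(q_{k,\ell},\pi_{\ell,k}q_{k,\ell})$ and then with
$(w,w')=(\pi_{k,\ell}q_{\ell,k},q_{\ell,k})$. A point lies in at most two of the
sets $V_x$. Summing over $J$, and using the triangle inequality in the second
case, we get \eqref{inv1}.

Let $b$ be equal, on each interval of the rigid partition, to the quadratic
bubble of height one. The components of $\phi=b\,\Pi_1q$ are in $H^1_0$, and
$\|\phi\|+\ud\|\phi\|_{H^1}\le C\|\Pi_1q\|$. By interpolation,
$\|\phi\|_{00}\le C\ud^{-1/2}\|\Pi_1q\|$. Therefore
\[
\|\Pi_1q\|^2\le C(\Pi_1q,\phi)
\le C\big(\ud^{-1/2}\|q\|_{-1/2,*}+\|q-\Pi_1q\|\big)\|\Pi_1q\| .
\]
Together with \eqref{inv1} and $\alpha\ud\le1$, this proves \eqref{inv2}.
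\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fit}]
We work on one interface $\Gamma$. Given $w\in\tilde W_h^{k,\ell}$, let $\hat w$ be
the pair with components $w$ on side $k$ and $-\pi_{\ell,k}w$ on side $\ell$. For
every $w'\in\tilde W_h^{\ell,k}$, \eqref{approx} and \eqref{H} give
\begin{equation}\label{hat}
\|\hat w^+\|\le\|w-w'\|,\qquad
\|\hat w^+\|_{-1/2}\le C\alpha^{-1/2}\|w-w'\| .
\end{equation}

Cut $\Gamma$ into equal intervals $I_1,\dots,I_m$ of length between $C_2\delta$
and $2C_2\delta$, where $C_2\ge2C_1$ is a large constant. By \eqref{range} this is
possible, with $m\ge2$, if $c_0$ is small. Let $A$ and $A'$ be the subintervals
of length $C_1\delta$ at the left and right ends of $I_i$. Put
\[
\beta_i=S_A1-S_{A'}1,\qquad\beta_i'=S_A'1-S_{A'}'1 .
\]
Both functions are supported in $\bar I_i$. We have $|\beta_i|\le C$, and
$\beta_i=1$ between $A$ and $A'$. So $\int\beta_i\ge|I_i|/2$ once $C_2$ is large
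enough. We fix $C_2$ and divide $\beta_i$ and $\beta_i'$ by $\int\beta_i$. Then
\begin{equation}\label{bump}
\int\beta_i=1,\qquad\|\beta_i\|^2\asymp\delta^{-1},\qquad
\|\beta_i-\beta_i'\|^2\le C\alpha .
\end{equation}

(i) Let $R_i\in\PP_{M-1}$ be the best $L^2$ approximation of $p_{k,\ell}$ on
$I_i\cup I_{i+1}$, with $I_{m+1}=\emptyset$, and let $\epsilon_i$ be its error.
Put $\epsilon_0=0$. The Bramble--Hilbert lemma, in its fractional form \cite{DS},
gives $\sum\epsilon_i^2\le C\delta^{2t}\|p\|_{H^t}^2$. Define
\[
w_0=R_1+\sum_{i=2}^mS_{I_i}(R_i-R_{i-1}),
\]
and define $w_0'$ in the same way with $S'$. Both equal $R_1$ on $I_1$. For
$i\ge2$, only the $i$th term distinguishes them from $R_{i-1}$ on $I_i$, and
$\|R_i-R_{i-1}\|_{L^\infty(I_i)}^2\le C\delta^{-1}(\epsilon_{i-1}^2+\epsilon_i^2)$.
Lemma~\ref{lem:switch} therefore yields
\begin{equation}\label{loc}
\|p_{k,\ell}-w_0\|_{L^2(I_i)}^2+(\alpha\delta)^{-1}\|w_0-w_0'\|_{L^2(I_i)}^2
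\le C(\epsilon_{i-1}^2+\epsilon_i^2).
\end{equation}
Put $b_i=\int_{I_i}(p_{k,\ell}-w_0)$, $w=w_0+\sum b_i\beta_i$ and
$w'=w_0'+\sum b_i\beta_i'$. Since
$b_i^2\le C\delta(\epsilon_{i-1}^2+\epsilon_i^2)$, \eqref{bump} shows that
\eqref{loc} also holds for $w$ and $w'$. Moreover $p_{k,\ell}-w$ has zero mean on
each $I_i$. By \eqref{poinc},
\[
\|p_{k,\ell}-w\|_{-1/2}+\alpha^{-1/2}\|w-w'\|\le C\delta^{t+1/2}\|p\|_{H^t}.
\]
We take $\tilde p=\hat w$ on $\Gamma$. The error on side $\ell$ is
$-(p_{k,\ell}-w)-\hat w^+$, and \eqref{hat} concludes.

(ii) Let $Z$ consist of the pairs $\hat w$, extended by zero to the other
interfaces, where $w=\sum_{i\le m/2}b_i(\beta_{2i-1}-\beta_{2i})$. Its dimension
is $\lfloor m/2\rfloor$. With $w'$ defined from the $\beta_i'$, \eqref{bump} gives
$\|w-w'\|^2\le C\alpha\delta\|w\|^2$. By \eqref{poinc},
$\|w\|_{-1/2}\le C\delta^{1/2}\|w\|$. We conclude again with \eqref{hat}.
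\end{proof}

\subsection{Error estimates}

For $s\ge1$, the worst-case error is
\[
E_s=\sup\Big\{\frac{\|u-u_h\|_*}{\|u\|_{H^{1+s}(\Omega)}}\ :\
0\ne u\in H^{1+s}(\Omega)\cap H^1_0(\Omega)\Big\}.
\]
By elliptic regularity, $E_1$ is equivalent to the worst error for
$\|f\|_{L^2(\Omega)}=1$.

\begin{theo}\label{th:error}
Assume \eqref{H}. For every degree $M\ge1$ and every $s\ge1$,
\begin{equation}\label{Es}
E_s\asymp h^{\min(s,M)}+\delta^s .
\end{equation}
Moreover, for $1\le s\le M$ and $0<t\le M$,
\begin{equation}\label{upper}
\|u-u_h\|_*+\|p-p_h\|_{-1/2,*}
\le Ch^s\sum_k\|u\|_{H^{1+s}(\Omega^k)}+C\delta^{t+1/2}\|p\|_{H^t},
\end{equation}
whenever the right-hand side is finite.
\end{theo}

\begin{proof}
\emph{Upper bounds.} Let $\tilde u$ be the Lagrange interpolant of $u$ in each
subdomain. On each interface, the error $u-\tilde u_k$ belongs to $H^1_0$, and
\[
\|u-\tilde u_k\|+h\|u-\tilde u_k\|_{H^1}\le Ch^{s+1/2}\|u\|_{H^{s+1/2}(\Gamma^{k,\ell})}.
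\]
By interpolation and the trace theorem, both $\|\tilde u^-\|_{00}$ and
$\|u-\tilde u\|_*$ are bounded by the first term in \eqref{upper}.
Lemmas~\ref{lem:stab} and~\ref{lem:fit}(i) give \eqref{upper}.

For $s\le M+\frac12$, the upper bound in \eqref{Es} follows from \eqref{upper},
used with $\min(s,M)$ and $t=s-\frac12$. For larger $s$, it follows from the case
$s=M+\frac12$, since $\delta^{M+1/2}\le Ch^M$ by \eqref{range} and $\alpha\ge1$.

\emph{The bound $E_s\ge ch^{\min(s,M)}$.} This holds for any piecewise $\PP_M$
approximation. If $s\le M$, scale a fixed bump function to a disc of radius $ch$
inside one triangle. Its $H^1$ distance to $\PP_M$ is at least $c$, and its
$H^{1+s}$ norm is at most $Ch^{-s}$. If $s>M$, take a fixed
$u\in C_c^\infty(\Omega)$ equal to $x_1^{M+1}$ on a disc. Each of the $ch^{-2}$
triangles in that disc contributes at least $ch^{2M+2}$ to the squared error.

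\emph{The bound $E_s\ge c\delta^s$.} By the previous step, we may assume that
$\delta/h$ exceeds a large constant. Let $I\subset\Gamma^{k,\ell}$, $k<\ell$, be
rigid with $|I|=\delta$. Let $J$ be the concentric interval of length
$L=\eta\delta$, where $\eta>0$ is a small constant. We use coordinates
$(x_1,x_2)$ centred at the midpoint, with $x_2$ in the direction $\mathbf n_k$.

Fix $\varphi,\chi\in C_c^\infty(-\frac12,\frac12)$ such that $\varphi$ is
orthogonal to $\PP_M$, $\int\varphi^2=1$ and $\chi'(0)=1$. Put
\[
u=\varphi(x_1/L)\,\chi(x_2/L),\qquad \phi=\varphi(x_1/L).
\]
For small $\eta$, the support of $u$ lies in $\Omega$ and meets no other
interface. Then $p_{k,\ell}=\phi/L$. By scaling and \eqref{poinc},
\[
\|u\|_{H^{1+s}}\le CL^{-s},\quad\|u\|_*+\|p\|_{-1/2}+\|\phi\|_{00}\le C,\quad
\|\phi\|=L^{1/2},\quad(p_{k,\ell},\phi)=1,
\]
with constants independent of $\eta$. Lemma~\ref{lem:stab} with $\tilde u=0$ and
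$\tilde p=0$ gives $\|p_h^+\|^2\le C\alpha$. We apply Lemma~\ref{lem:rigid} to
$w=p_{h,k,\ell}$ and $w'=-p_{h,\ell,k}$. Since $\phi$ is supported in $J$ and
orthogonal to $\PP_M$,
\[
|(p_{h,k,\ell},\phi)|\le CL^{1/2}\,\eta^{3/2}(\alpha\delta)^{-1/2}\alpha^{1/2}=C\eta^2 .
\]
Fix $\eta$ so that this is at most $\frac12$. Then $\|p-p_h\|_{-1/2,*}\ge c$.

On the other hand, $(p_h-\pi p,v)=a(u_h-u,v)+(p-\pi p,v)$ for all $v\in X_h$. By
\eqref{infsup} and \eqref{approx},
\[
\|p-p_h\|_{-1/2,*}\le C\|u-u_h\|_*+Ch^{1/2}\|p\|\le C\|u-u_h\|_*+C(h/L)^{1/2}.
\]
As $\delta/h$ is large, we obtain
$\|u-u_h\|_*\ge c\ge c\,\delta^s\|u\|_{H^{1+s}}$.
\end{proof}

\begin{rem}
For $s\le M$, the error is optimal exactly when $\delta\le Ch$. By \eqref{range},
this holds on all grids when $\alpha\asymp1/h$. For $s\ge M+\frac12$, the error
is $O(h^M)$ on all grids and for all $\alpha$ in \eqref{H}. This is consistent
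with the optimal order observed in \cite{JMN07}, where the solution is smooth.
Taking $t=M$ in \eqref{upper} also removes the logarithm from the estimates of
\cite{JMN07,JMN14} for smooth fluxes.
\end{rem}

\subsection{Convergence factor}

We write $\theta(L)=\min(\alpha L,1/\alpha)$.

\begin{theo}\label{th:rate}
Assume \eqref{H}. For every degree $M\ge1$,
\begin{equation}\label{rate}
c\,\theta(\ud)\le1-\|T\|\le1-\rho(T)\le C(\delta/\ud)^4\,\theta(\ud).
\end{equation}
In particular, $1-\rho(T)\asymp\min(\alpha\delta,1/\alpha)$ on any family of grids
with $\delta\le C\ud$. Moreover, on all grids,
\begin{equation}\label{powers}
\|T^n\|\ge1-Cn\,\theta(\delta)\qquad\forall n\ge1 .
\end{equation}
\end{theo}

The operator $T$ is not normal, so a slowly decaying vector does not by itself
give a lower bound on $\rho(T)$. The proof relies on the following identities. To
$z,z'\in W_h$ we attach $(y,q)$ and $(y',q')$ by \eqref{attach}. We put $r=z-Tz$,
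$r'=z'-Tz'$, and
\[
B(z,z')=2\alpha\,a(y,y')+(q^+,q'^+)+\alpha^2(y^-,y'^-),\qquad B(z)=B(z,z).
\]

\begin{lem}\label{lem:id}
We have
\begin{gather}
(r,\psi)=(q^+,\psi^+)+\alpha(y^-,\psi^-)\qquad\forall\psi\in W_h,\label{id1}\\
\|z\|^2-\|Tz\|^2\ge\tfrac12\big(\alpha\|y\|_*^2+D(q)^2\big),\label{id2}\\
\big|(z,r')-B(z,z')-(q,r')+(r,q')\big|\le C(\alpha h)^{1/2}B(z)^{1/2}B(z')^{1/2},\label{id3}\\
\alpha\|y\|_*^2+D(q)^2\le2B(z)\le4(z,r).\label{id4}
\end{gather}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:id}]
For $k<\ell$, we have $r_{k,\ell}=\pi_{k,\ell}(q^++\alpha y^-)$ and
$r_{\ell,k}=\pi_{\ell,k}(q^+-\alpha y^-)$. This is \eqref{id1}.

Since $(q,\pi y)=(q,y)=\|y\|_*^2$, expanding the squares gives
\[
\|z\|^2-\|Tz\|^2=4\alpha\|y\|_*^2-\alpha^2\|y-\pi y\|^2
+\sum_{(k,\ell)}\|(Id-\pi_{\ell,k})(q_{k,\ell}-\alpha y_k)\|^2 .
\]
By \eqref{approx} and the inequality $|\xi-\zeta|^2\ge\frac12|\xi|^2-|\zeta|^2$,
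this is at least $(4-C\alpha h)\alpha\|y\|_*^2+\frac12D(q)^2$. This proves
\eqref{id2}.

Next, $(z,r')=(q,r')+\alpha(\pi y,r')$. Using \eqref{id1} for $z'$, with
$\psi=\pi y$, we get
\[
(\pi y,r')=(q'^+,y^+)+\alpha(y'^-,y^-)-\mathcal R,\qquad
|\mathcal R|\le C\|y-\pi y\|\,B(z')^{1/2}.
\]
By \eqref{approx}, $\alpha|\mathcal R|$ is bounded by the right-hand side of
\eqref{id3}. By \eqref{pm} and \eqref{attach}, and by \eqref{id1} with $\psi=q'$,
\[
(q'^+,y^+)=2a(y,y')-(y^-,q'^-),\qquad \alpha(y^-,q'^-)=(r,q')-(q^+,q'^+).
\]
Substitution gives \eqref{id3}. The choice $z'=z$ gives \eqref{id4} for small $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
\emph{Step 1: contraction.} By \eqref{infsup} and \eqref{attach},
$\|q\|_{-1/2,*}\le C\|y\|_*$. Hence \eqref{inv2} gives
\begin{equation}\label{qb}
\|q\|^2\le\frac C{\alpha\ud}\big(\alpha\|y\|_*^2+D(q)^2\big).
\end{equation}
Also $\|\alpha\pi y\|^2\le C\alpha\cdot\alpha\|y\|_*^2$. With \eqref{id2}, we obtain
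$\theta(\ud)\|z\|^2\le C(\|z\|^2-\|Tz\|^2)$, which is the first inequality in
\eqref{rate}. The operator $G=(Id-T)^{-1}$ therefore exists, and
\begin{equation}\label{G}
\|G\|\le C/\theta(\ud),\qquad(Gr,r)\ge\tfrac12B(Gr)\ge0,\qquad
1-\rho(T)\le1/\rho(G).
\end{equation}
In the remaining steps, $z=Gr$.

\emph{Step 2: two kinds of slow modes.} First take $r$ in the space $Z$ of
Lemma~\ref{lem:fit}. By \eqref{id1} with $\psi=r$,
\[
\|r\|^2\le CB(z)^{1/2}\big(\|r^+\|+\alpha^{1/2}\|r\|_{-1/2}\big)
\le CB(z)^{1/2}(\alpha\delta)^{1/2}\|r\| .
\]
Consequently
\begin{equation}\label{high}
(Gr,r)\ge c(\alpha\delta)^{-1}\|r\|^2\qquad\forall r\in Z.
\end{equation}

Next fix $\phi\in C_c^\infty(\Gamma^{k,\ell})$ with $\|\phi\|=1$. Let $r$ have the
components $\pi_{k,\ell}\phi$ and $\pi_{\ell,k}\phi$ on this interface, and zero
elsewhere. Then $1\le\|r\|^2\le2$ and $\|r^+-2\phi\|+\|r^-\|\le Ch$. By \eqref{id1},
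\[
1\le2|(q^+,\phi)|+ChB(z)^{1/2}\le C\|y\|_*+ChB(z)^{1/2}\le C\alpha^{-1/2}B(z)^{1/2}.
\]
So there is a constant $c_1>0$ such that, for this $r$,
\begin{equation}\label{low}
(Gr,r)\ge c_1\alpha\|r\|^2 .
\end{equation}

By \eqref{high} and \eqref{low}, $\|G\|\ge c/\theta(\delta)$. Hence some unit
vector $z$ has $\|z-Tz\|\le C\theta(\delta)$. Since $\|T\|\le1$, we get
$\|z-T^nz\|\le Cn\theta(\delta)$, which proves \eqref{powers}. It remains to bound
$\rho(G)$ from below. We distinguish two cases, according to a large constant
$A\ge1$.

\emph{Step 3: the case $\alpha^2\ud\ge A$.} Here $\theta(\ud)=1/\alpha$, and $G$ is
almost symmetric. Indeed, if $\|r\|=1$, then \eqref{G}, \eqref{id4} and \eqref{qb}
give
\[
B(z)\le C\alpha,\qquad\|y\|_*\le C,\qquad\|q\|\le C\ud^{-1/2}\le C\alpha A^{-1/2},
\]
with constants independent of $A$. Let $H$ be the symmetric part of $G$. Since $B$
is symmetric, \eqref{id3} yields
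\begin{equation}\label{skew}
\|G-H\|\le C\alpha\big(A^{-1/2}+c_0^{1/2}\big).
\end{equation}

Cut each interface into $n$ equal parts. Suppose that $\|r\|=1$ and that the
traces of $y$ have zero mean on all these parts. By \eqref{poinc},
\[
(Hr,r)=(q+\alpha\pi y,r)\le C\alpha\big(A^{-1/2}+n^{-1/2}\big).
\]
Fix $n$ so that this is at most $c_1\alpha/2$ for all large $A$. The conditions on
$y$ are a fixed number $n_0$ of linear conditions on $r$. Thus at most $n_0$
eigenvalues of $H$ exceed $c_1\alpha/2$. By \eqref{low}, the largest one is at
least $c_1\alpha$. So there is an open interval of length $c_1\alpha/(2n_0)$ that
contains no eigenvalue of $H$, and that lies between $c_1\alpha/2$ and the largest
eigenvalue.

We now fix $A$ large and $c_0$ small, so that \eqref{skew} gives
$\|G-H\|<c_1\alpha/(4n_0)$. For $0\le t\le1$, every eigenvalue of $H+t(G-H)$ is
within $\|G-H\|$ of the spectrum of $H$. None can therefore cross the vertical
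line through the midpoint of the above interval. By continuity, $G$ has an
eigenvalue to the right of this line. Hence $\rho(G)\ge c_1\alpha/2$, and the last
inequality in \eqref{rate} holds.

\emph{Step 4: the case $\alpha^2\ud\le A$.} Here $\theta(\ud)\asymp\alpha\ud$. We
compare the trace of $G$ with its singular values $\sigma_1\ge\sigma_2\ge\dots$.
Complete an orthonormal basis of $Z$ to one of $W_h$. By \eqref{high} and \eqref{G},
\begin{equation}\label{trace}
\operatorname{tr}G\ge c\,\delta^{-1}(\alpha\delta)^{-1}.
\end{equation}

The equations $\Pi_nq=0$ and $\Pi_1y=0$ are at most $nm$ linear conditions on $r$,
for an integer $m\le C/\ud$ independent of $n$. When they hold, \eqref{poinc} and
\eqref{range} give $\alpha^2\|y\|^2\le C\alpha^2\delta\|y\|_*^2\le C\alpha\|y\|_*^2$.
With \eqref{inv1} and \eqref{id4}, we then have
\[
\|z\|^2\le C\Big(1+\frac1{n^3\alpha\ud}\Big)(z,r).
\]
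By the min-max principle, $\sigma_i\le C(1+n^{-3}(\alpha\ud)^{-1})$ for $i>nm$. The
first $m$ singular values are at most $\|G\|\le C/(\alpha\ud)$. Summing over blocks
of $m$ indices, and using $\dim W_h\le C/h$, we get
\[
\sum_i\sigma_i^{1/2}\le Cm(\alpha\ud)^{-1/2}\Big(1+\sum_{n\ge1}n^{-3/2}\Big)+\frac Ch
\le C\,\ud^{-1}(\alpha\ud)^{-1/2}.
\]
In the last step we used $(\ud/h)^2\alpha\ud\le8$, which follows from \eqref{range}.

Let $\lambda_i$ be the eigenvalues of $G$. Weyl's majorant theorem
\cite[Chapter II]{Bhatia} gives $\sum|\lambda_i|^{1/2}\le\sum\sigma_i^{1/2}$. Hence
\[
\operatorname{tr}G\le\sum_i|\lambda_i|\le\rho(G)^{1/2}\sum_i\sigma_i^{1/2}.
\]
With \eqref{trace}, this yields $\rho(G)\ge c(\ud/\delta)^4(\alpha\ud)^{-1}$, and
\eqref{G} ends the proof.
\end{proof}

\section{Examples and choice of the Robin parameter}

We now evaluate the thickness. We write $\langle t\rangle$ for the distance from $t$
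to the nearest integer. Suppose that both grids on $\Gamma^{k,\ell}$, $k<\ell$, are
uniform, with $n_k$ and $n_\ell$ cells, and put $\omega=n_\ell/n_k$. The $i$th node
of side $k$ then has the gap
\[
g=|\Gamma^{k,\ell}|\,\langle i\omega\rangle/n_\ell\asymp h\langle i\omega\rangle .
\]

\subsection{Two uniform grids}

\begin{prop}\label{pr:unif}
Let $b$ be the denominator of $\omega$ in lowest terms, and put
\[
N_*=\max_{1\le j<b}\ \min\Big\{\langle j\omega\rangle^{-1},\
\big(\alpha h\,j^{\kappa-1}\big)^{-1/(2M+3)}\Big\},
\]
with $N_*=0$ if $b=1$. The longest rigid interval of $\Gamma^{k,\ell}$ has length
$\asymp h(1+N_*)$.
\end{prop}

\begin{proof}
Let a rigid interval $I$ contain $N\ge2$ nodes of $\NN$, so that $|I|\asymp Nh$. It
contains no common node, hence $N<b$. Dirichlet's theorem gives coprime integers
$i_0$ and $j$ with $1\le j\le N$ and $|j\omega-i_0|\le1/N$. For $j$ consecutive
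indices $i$, the points $i\omega$ lie, modulo one, within $1/j$ of the $j$ points of
a translate of $\frac1j\mathbb Z$. So one of them has $\langle i\omega\rangle\le2/j$.
It follows that $\mu(I)\ge c(N/j)j^\kappa$. Now \eqref{rigid} gives
$\alpha hN^{2M+3}j^{\kappa-1}\le C$. Since also $N\le\langle j\omega\rangle^{-1}$, we
get $N\le CN_*$.

For the converse we may assume $N_*\ge2$. Let $j$ be the least positive integer with
$\langle j\omega\rangle\le1/N_*$. By Dirichlet's theorem, $j\le N_*$. Also $j$ does
not exceed the index at which the maximum defining $N_*$ is attained. Therefore $j<b$
and $\alpha hN_*^{2M+3}j^{\kappa-1}\le1$. Write $j\omega=i_0\pm\epsilon$, where
$1/n_k\le\epsilon\le1/N_*$. By minimality, $i_0$ and $j$ are coprime.

Let $I$ be the interval that corresponds to the range of indices
$1/(4\epsilon)<i<1/(4\epsilon)+N_*/2$. It lies in $\Gamma^{k,\ell}$. In this range,
$i\omega=(ii_0\pm i\epsilon)/j$ with $\frac14\le i\epsilon\le\frac34$. Among $j$
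consecutive indices, the residues of $ii_0$ modulo $j$ are distinct. Their
contribution to $\sum\langle i\omega\rangle^{-\kappa}$ is thus at most
$2j^\kappa\sum_{n\ge0}(n+\frac14)^{-\kappa}$. Hence $\mu(I)\le CN_*j^{\kappa-1}$, and
the subintervals of $I$ of length $cN_*h$ are rigid.
\end{proof}

\subsection{Optimized parameter}

Fix $\gamma>0$. We consider three families of grids. In each of them the condition is
required on every interface, and constants may now depend on $\gamma$.
\begin{itemize}
\item[(a)] \emph{Commensurate grids}: the grids are uniform and $b\le1/\gamma$. This
includes conforming uniform grids, and the repeated bisection of two fixed uniform
grids.
\item[(b)] \emph{Staggered grids}: $g(x)\ge\gamma h$ for all $x\in\NN$. An example is
a uniform grid on one side, and on the other side the grid formed by its midpoints
and the two end points.
\item[(c)] \emph{Badly approximable ratio}: the grids are uniform and
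$\langle i\omega\rangle\ge\gamma/i$ for $1\le i<n_k$. This holds when $n_k$ and
$n_\ell$ are coprime and $\omega$ has bounded partial quotients, for instance when
they are consecutive Fibonacci numbers.
\end{itemize}

\begin{theo}\label{th:fam}
Assume \eqref{H}. In case (a), $\ud\asymp\delta\asymp h$. The largest value of
$1-\rho(T)$ is then of order $h^{1/2}$, and is obtained for $\alpha\asymp h^{-1/2}$.
In cases (b) and (c), put
\[
d=2M+3\ \text{ in case (b)},\qquad d=2M+2+\kappa\ \text{ in case (c)}.
\]
Then $\ud\asymp\delta\asymp h(\alpha h)^{-1/d}$, and
\[
E_s\asymp h^{\min(s,M)}+h^s(\alpha h)^{-s/d},\qquad
1-\rho(T)\asymp\min\big((\alpha h)^{1-1/d},\,1/\alpha\big).
\]
As $h\to0$, the largest value of $1-\rho(T)$ over the range \eqref{H} is of order
$h^{(d-1)/(2d-1)}$. This order is obtained exactly when
$\alpha\asymp h^{-(d-1)/(2d-1)}$.
\end{theo}

\begin{proof}
By Theorems~\ref{th:error} and~\ref{th:rate}, it suffices to evaluate $\delta$ and
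$\ud$. Case (a) follows from Proposition~\ref{pr:unif}, since $N_*\le b$, and from
\eqref{range}.

In case (b), $\mu(I)\le C(1+|I|/h)$. So every interval of length at most
$ch(\alpha h)^{-1/d}$ is rigid, and \eqref{range} concludes.

In case (c), put $N_0=(\alpha h)^{-1/d}$. In the definition of $N_*$, the first term
is at most $N_0/\gamma$ when $j\le N_0$, and the second is at most $N_0$ when
$j\ge N_0$. Hence $\delta\le ChN_0$.

To bound $\ud$, let $N=cN_0\le n_k$, with $c$ small. Cut the interface at the nodes
with $\langle i\omega\rangle<1/N$, which include its end points. Two such nodes are
more than $\gamma N/2$ steps apart. Subdivide further, so that all pieces have
between $\gamma N/2$ and $\gamma N$ steps. Inside one piece $I$, the points $i\omega$
are, modulo one, at distance at least $1/N$ from zero and from each other. Since
$\kappa>1$, this gives $\mu(I)\le CN^\kappa$. The left-hand side of \eqref{rigid} is
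then at most $C\alpha hN^d$, which is at most one for small $c$. Hence
$\ud\ge chN_0$.
\end{proof}

The table gives the resulting orders for $P_1$ elements and $f\in L^2(\Omega)$. All
entries are two-sided, except for those of the last line.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Grids & $E_1$, $\alpha=1$ & $E_1$, $\alpha=h^{-1/2}$ & best $\alpha$ & best $1-\rho$ & $E_1$, best $\alpha$\\
\hline
commensurate & $h$ & $h$ & $h^{-1/2}$ & $h^{1/2}$ & $h$\\
badly approximable & $h^{5/6}$ & $h^{11/12}$ & $h^{-5/11}$ & $h^{5/11}$ & $h^{10/11}$\\
staggered & $h^{4/5}$ & $h^{9/10}$ & $h^{-4/9}$ & $h^{4/9}$ & $h^{8/9}$\\
\hline
earlier bound \eqref{old} & $1$ & $h^{1/2}$ & & &\\
\hline
\end{tabular}
\end{center}

\subsection{Conclusions}

The conforming choice $\alpha\asymp h^{-1/2}$ gives $1-\rho(T)\asymp h^{1/2}$ in all
three families. In families (b) and (c) it is not optimal: a smaller parameter gains
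a power of $h$.

This gain is paid for in accuracy. Suppose that $n$ iterations halve every error, that
is, $\|T^n\|\le\frac12$. Since $\theta(\delta)\le\delta^{1/2}$ and
$E_1\asymp\delta$, \eqref{powers} and \eqref{range} give, for all grids and all
$\alpha$ in \eqref{H},
\[
n\ge c\,E_1^{-1/2}\qquad\text{and}\qquad n\ge c\,h^{-(2M+2)/(4M+5)} .
\]
By \eqref{rate}, the first bound is attained in each of the three families at its best
parameter. The second is attained by staggered grids, which are thus the fastest
possible up to a constant. For data in $L^2$, no mismatch does better than a
conforming grid coarsened to the same accuracy. For solutions in $H^{M+3/2}$, however,
the faster convergence comes with the optimal error $O(h^M)$.

These results are asymptotic, and we have run no numerical experiments. The factor
$1/384$ in the introduction suggests that the effects are mild on coarse grids. We
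have not treated 3D problems or large $\alpha h$. When $\delta/\ud$ is unbounded, the
order of the error is still exact, but the two bounds in \eqref{rate} do not match.

\appendix

\section{Rigid intervals}\label{app:A}

We prove Lemma~\ref{lem:rigid}. Put $e=w-w'$. Since $\mu(I)$ is finite, each
$x\in\NN\cap I$ has a gap $g=g(x)>0$. Let $[w^{(i)}]_x$ be the jump at $x$ of the
$i$th derivative of $w$. We claim that
\begin{equation}\label{jump}
|I|^i\,\big|[w^{(i)}]_x\big|\le Ch^{-1/2}\Big(\frac{|I|}h\Big)^M
\Big(\frac hg\Big)^{\kappa/2}\|e\|_{L^2(V_x)},\qquad1\le i\le M .
\end{equation}

On $(x-\tau g,x+\tau g)$, the function $w'$ is a single polynomial, and $e$ is a
polynomial on each side of $x$. An inverse inequality gives
\[
\big|[w^{(i)}]_x\big|=\big|[e^{(i)}]_x\big|\le Cg^{-i-1/2}\|e\|_{L^2(V_x)} .
\]
As $|I|/g\ge\tau$, this proves \eqref{jump} when $M\ge2$. It also proves it when $M=1$
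and $g\ge\tau h/4$.

Let now $M=1$ and $g<\tau h/4$. By symmetry, assume that $x+g$ is a node of side
$\ell$. Then $e$ is affine on each of the intervals $(x-\tau h/2,x)$, $(x,x+g)$ and
$(x+g,x+g+\tau h/2)$. The first and the last give
\[
|e(x)|+|e(x+g)|\le Ch^{-1/2}\|e\|_{L^2(V_x)} .
\]
So the slope of $e$ is at most $Cg^{-1}h^{-1/2}\|e\|_{L^2(V_x)}$ on the right of $x$.
It is at most $Ch^{-3/2}\|e\|_{L^2(V_x)}$ on the left. This proves \eqref{jump} with
$\kappa=2$.

On $J$, we can write
\[
w(t)=R(t)+\sum_{x\in\NN\cap J}\ \sum_{i=1}^M[w^{(i)}]_x\frac{(t-x)_+^i}{i!},
\qquad R\in\PP_M,
\]
and $(t-x)_+^i\le(|J|/|I|)\,|I|^i$. By \eqref{jump} and the Cauchy--Schwarz inequality,
\[
\|w-R\|_{L^2(J)}^2\le C\Big(\frac{|J|}{|I|}\Big)^3\Big(\frac{|I|}h\Big)^{2M+1}\mu(I)
\sum_{x\in\NN\cap J}\|e\|_{L^2(V_x)}^2 .
\]
Finally, \eqref{rigid} says that $(|I|/h)^{2M+1}\mu(I)\le1/(\alpha|I|)$. \qed

\section{Passing from one polynomial to another}\label{app:B}

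We prove Lemma~\ref{lem:switch}. Let $t_0<\dots<t_M$ be equally spaced points of the
middle third of $I$, the first and the last being its end points. Let $J_i$ be the
open interval of centre $t_i$ and length $2\delta$. Recall that $h\le\delta/\tau$. For
large $C_1$, all the points within $\delta+2h$ of some $t_i$ therefore lie in $I$.

\emph{One node.} To $x\in\NN\cap J_i$ we associate a monic polynomial $Q_x$ of degree
$M$, and two functions $F_x\in\YY_h^{k,\ell}$ and $F_x'\in\YY_h^{\ell,k}$.
\begin{itemize}
\item If $M=1$, then $Q_x=t-x$ and $F_x=(t-x)_+$, and $F_x'$ is the interpolant of $F_x$
on the grid of side $\ell$. The difference $F_x-F_x'$ is supported in one cell and
bounded by $g(x)$.
\item If $M\ge2$, let $x'$ be a nearest node of side $\ell$. Then
$Q_x=(t-x)^{M-1}(t-x')$, $F_x=Q_x\mathbf 1_{t>x}$ and $F_x'=Q_x\mathbf 1_{t>x'}$. The
difference is supported between $x$ and $x'$ and bounded by $g(x)^M$.
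\end{itemize}
In both cases, $F_x$ and $F_x'$ vanish for $t<x-h$ and equal $Q_x$ for $t>x+h$, and
\[
\|F_x-F_x'\|^2\le h^{2M+1}\big(g(x)/h\big)^\kappa .
\]

\emph{One interval.} Since $|J_i|>\delta$, the interval $J_i$ is not rigid. Thus
$\mu(J_i)^{-1}<\alpha h(2\delta/h)^{2M+2}$. We average $Q_x$, $F_x$ and $F_x'$ over
$x\in\NN\cap J_i$, with the weights $(h/g(x))^\kappa/\mu(J_i)$. If $\mu(J_i)=\infty$,
we put all the weight on a common node instead. Call the averages $Q_i$, $F_i$ and
$F_i'$. The supports of the differences $F_x-F_x'$ have bounded overlap, so
\[
\|F_i-F_i'\|^2\le Ch^{2M+1}\mu(J_i)^{-1}\le C\alpha\delta^{2M+2}.
\]
Moreover $|F_i|\le|I|^M$ on $I$, because the roots of each $Q_x$ lie in $I$.

\emph{Conclusion.} The roots of $Q_x$ are within $\delta+h$ of $t_i$. Hence
$|I|^{-M}Q_i$ differs from $|I|^{-M}(t-t_i)^M$ by at most $C/C_1$ in $L^\infty(I)$.
After scaling $I$ to the unit interval, these $M+1$ powers form a fixed basis of
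$\PP_M$. So for large $C_1$ we can write
\[
R=\sum_{i=0}^Mb_iQ_i,\qquad|b_i|\le C|I|^{-M}\|R\|_{L^\infty(I)} .
\]
Put $S_IR=\sum b_iF_i$ and $S_I'R=\sum b_iF_i'$. The two estimates of the lemma follow,
since $\delta\le|I|$. Both functions vanish for $t<t_0-\delta-h$ and equal $R$ for
$t>t_M+\delta+h$. In particular they have degree at most $M-1$ on the end cells of
$\Gamma$, so they belong to $\tilde W_h^{k,\ell}$ and $\tilde W_h^{\ell,k}$. \qed

\end{document}
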